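\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{{:}#1{:}}

\title{Principal components of the gradient flow with random initial
conditions in the spiked tensor model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We run the spherical gradient flow of the Gaussian spiked tensor model of order
$p\ge3$ from uniformly random initial conditions, keeping the tensor fixed. For
a fixed time $t>0$ and signal strength $\kappa N^{(p-2)/4}$, we expand the
averages over the initial conditions in tensor networks with melonic
propagators, and bound the remainder. We deduce that the top eigenvector of the
covariance matrix of the flow has a sharp large-$N$ transition at an explicit
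$\kappa_c(t)$, although a typical trajectory stays asymptotically orthogonal to
the signal. For even $p$, the threshold does not depend on $t$. For odd $p$,
the transition is of second order in the tensor, and it occurs strictly below
the threshold of the $N\times N^{p-1}$ unfolding.
\end{abstract}

\section{Introduction}
Local optimization in a rough high-dimensional landscape is usually started at
a random point. For one set of data its output is therefore a cloud of points,
and the cloud may contain information that none of its members has. We examine
this possibility in the spiked tensor model \cite{MR}, where one observes
\begin{equation}
 Y=J+\lambda v^{\otimes p},\qquad J=N^{-1/2}W,\qquad p\ge3 .
\end{equation}
Here $v\in\mathbb R^N$ is an unknown unit vector, and $W$ is an array of
independent standard Gaussians averaged over the permutations of its $p$
indices.

The signal is statistically recoverable when $\lambda$ exceeds a constant.
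Spectral methods find it at the scale $N^{(p-2)/4}$ \cite{MR,HSSS,FD}, while the
guarantees for one randomly started gradient flow require the scale
$N^{(p-2)/2}$ \cite{BGJ}. Sazonov \cite{Saz} suggested that averaging over the
starting points could improve gradient dynamics. He derived melonic saddle point
equations for the flow averaged over both the initial conditions and the noise.

In an inference problem the noise cannot be resampled, so we keep it fixed. We
impose the spherical constraint exactly and consider
\begin{equation}\label{flow}
 \partial_t\phi_t=f_Y(\phi_t),\qquad
 f_Y(x)=p\,Y[x^{p-1}]-p\,Y[x^p]\,x,\qquad \phi_0=\varphi ,
\end{equation}
with $\varphi$ uniform on the unit sphere. Square brackets denote contraction,
and $x^j$ stands for $j$ copies of $x$. Let $\langle\cdot\rangle$ be the average
over the initial conditions alone, and put
\begin{equation}
 \Sigma_t=\langle\phi_t\phi_t^T\rangle-\langle\phi_t\rangle\langle\phi_t\rangle^T .
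\end{equation}
When does the first principal component of the cloud, the top eigenvector
$\hat v$ of $\Sigma_t$, point towards the signal? The saddle point equations do
not decide this. At the relevant scale $N\Sigma_t$ tends to the identity, and
the answer lies in a polynomially small correction.

We find this correction. For fixed $t,\kappa>0$ and
$\lambda=\kappa N^{(p-2)/4}$, we prove that in probability
\begin{equation}\label{intro}
 (\hat v\cdot v)^2\longrightarrow\Big(1-\big(\kappa_c(t)/\kappa\big)^{2r}\Big)_+,
 \qquad r=\begin{cases}1,&p\text{ even},\\2,&p\text{ odd}.\end{cases}
\end{equation}
For even $p$, $\kappa_c=(p\,(p-1)!!)^{-1/2}$ at all times. For odd $p$, the
threshold is a functional of the melonic correlation and response, and is
strictly below the threshold $(p\cdot p!)^{-1/4}$ of the $N\times N^{p-1}$
unfolding. For example, when $p=3$ the flow builds the matrix
\begin{equation}
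 a(t)\sum_{k,l}Y_{ikl}Y_{jkl}+b(t)\sum_{k,l}Y_{ijk}Y_{kll},\qquad
 \kappa_c(t)^4=\frac{a^2+b^2}{18\,(a+b)^2},
\end{equation}
with explicit $a(t),b(t)>0$. Its two terms are the estimators of \cite{MR} and
\cite{HSSS}.

Averaging has been used in this model before. Biroli, Cammarota and
Ricci-Tersenghi \cite{BCR} average the gradient or the Hessian over fresh random
points. Their transition for the averaged Hessian corresponds to the $t\to0$
limit of our even case. Wei, Damian and Lee \cite{WDL} and Das and Schramm
\cite{DS} analyze time averages of Langevin dynamics at an inverse temperature
that vanishes with $N$, and Khoury \cite{Kh} treats odd orders at a small fixed
one. These rigorous results locate the threshold up to constants. For odd $p$
they rely on the mean, whose small overlap is amplified in a second stage.
Formula \eqref{intro} gives the exact threshold and overlap at zero temperature,
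without a second stage, and for odd $p$ it comes from a term quadratic in $Y$.
Sharp thresholds for explicit spectral estimators are studied in \cite{FD,SMG}.
We do not claim optimality among polynomial-time algorithms, for which the
constant can be traded against the running time \cite{Li,KX}.

In section \ref{gen} we derive an expansion for all moments of the cloud. In
section \ref{sptm} we apply it to $\Sigma_t$.

\section{Averages over the initial conditions at fixed disorder}\label{gen}
Fix $p$, $\kappa\ge0$ and a time horizon, and set
\[
 \eps=N^{-(p-2)/4},\qquad \lambda=\kappa/\eps,\qquad S=\lambda v^{\otimes p}.
\]
By rotational invariance we may take $v$ uniform and independent of $W$. The
average over both is $\E$. We write $|\cdot|$ and a dot for the Euclidean norm
and product of tensors, and $\|\cdot\|$ for the operator norm. The tensor $W$ is
a standard Gaussian vector in the space $\mathcal T$ of symmetric tensors. The
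derivative with respect to $Y$ is $D$, and $D_W=N^{-1/2}D$. Constants $c$ do not
depend on $N$, and $X\prec a_N$ means $\|X\|_{L^m}\le c_ma_N$ for every $m$. We
study
\begin{equation}
 \Phi(Y)=\big\langle\phi^{\alpha_1}_t\otimes\dots\otimes\phi^{\alpha_k}_t\big\rangle ,
\end{equation}
where different labels $\alpha$ denote replicas with independent initial
conditions and the same tensor.

Three standard facts are used repeatedly. An $L$-Lipschitz function on the
sphere is within $c_mLN^{-1/2}$ of its mean in $L^m$. A function $F(W)$ with
values in a Euclidean space satisfies the Poincar\'e inequality
$\|F-\E F\|_{L^m}\le c_m\|D_WF\|_{L^m}$. It also has the Hermite expansion
\begin{equation}\label{herm}
 F=\sum_{d\ge0}\frac1{d!}\,(\E D_W^dF)\big[\wick{W^{\otimes d}}\big],
\end{equation}
in which the terms with $d\ge n$ have total $L^2$ norm at most
$\|D_W^nF\|_{L^2}$. Colons denote Wick ordering with respect to $W$.

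Until the last step of this section we run the flow with $Y=J$. Let $K$ be the
injective norm of $J$, the maximum of $|J[x_1,\dots,x_p]|$ over unit vectors. A
net bound gives $\E K\le c$, and $K$ is an $N^{-1/2}$-Lipschitz function of $W$.
Hence $\mathbb P(K>K_0)\le e^{-N/2}$ for a constant $K_0$. We write $B$ for any
quantity $ce^{cK}$, so that $B\prec1$. Define the propagator by
\begin{align*}
 \partial_tG(t,s)&=\nabla f_J(\phi_t)\,G(t,s),\qquad G(s,s)=I,\\
 \nabla f_Z(x)&=p(p-1)Z[x^{p-2}]-pZ[x^p]\,I-p^2x\,Z[x^{p-1}]^T .
\end{align*}
By Gr\"onwall's inequality, $\|G\|\le B$. The same bound holds for derivatives
of $\phi$ and $G$ of any fixed order, taken in unit directions of $\varphi$ and
in tensor directions of injective norm at most one.

\paragraph{Trees.}
Differentiate \eqref{flow} in the directions $Z_1,\dots,Z_d$, and let $D_I$ be
the derivative in the directions indexed by $I$. Duhamel's formula expresses
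$D^d\phi_t$ as $\int_0^tG(t,s)\{\cdots\}\,ds$. The braces contain a sum of terms
of three types, evaluated at time $s$:
\begin{enumerate}
\item[(a)] $p\,Z_i[D_{I_1}\phi,\dots,D_{I_{p-1}}\phi]$;
\item[(b)] $-p\,Z_i[D_{I_1}\phi,\dots,D_{I_p}\phi]\,D_{I_{p+1}}\phi$;
\item[(c)] $\nabla^jf_J(\phi)[D_{I_1}\phi,\dots,D_{I_j}\phi]$ with $j\ge2$.
\end{enumerate}
In (a) and (b) the sets partition $\{1,\dots,d\}\setminus\{i\}$ and may be
empty. In (c) they partition $\{1,\dots,d\}$ and are nonempty.

View $D^d\phi_t$ as a tensor with $1+dp$ indices. We claim that, up to ordering
and symmetrization of indices, it is a finite sum of time integrals of tensors
\begin{equation}\label{tree}
 A\otimes\phi_{s_1}\otimes\dots\otimes\phi_{s_n},\qquad
 |A|\le BN^{d/2},\qquad n\ge1+d(p-2),
\end{equation}
and that for $d\ge1$ the output index belongs to $A$. Moreover, the terms built
from (a) alone have $n=1+d(p-2)$, and their $A$ is a constant times a tensor
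product of $d$ propagators. All other terms have larger $n$.

This holds for $d=0$ with $A=1$, and follows in general by induction. Type (a)
gives the tensor product of $G$ with $p-1$ lower derivatives. Here
$|G|\le B\sqrt N$, and $n\ge(p-1)+(d-1)(p-2)$. Type (b) gives the product of $p$
lower derivatives with $G\,D_{I_{p+1}}\phi$, so $n\ge p+(d-1)(p-2)$. Type (c)
contracts the output indices with a multilinear map of norm at most $B$. This
multiplies the product of the norms $|A|$ by at most $B$, and leaves
$n\ge j+d(p-2)$.

\paragraph{Replica overlaps.}
Each factor $\phi_{s_i}$ in \eqref{tree} becomes small upon averaging. Indeed,
if primes denote an independent copy of the initial conditions, then
\begin{equation}\label{rep}
 \big|\langle A\otimes\phi_{s_1}\otimes\dots\otimes\phi_{s_n}\rangle\big|^2
 =\Big\langle (A\cdot A')\prod_i\phi_{s_i}\cdot\phi'_{s_i}\Big\rangle
 \le BN^d\prod_i\big\langle|\phi_{s_i}\cdot\phi'_{s_i}|^n\big\rangle^{1/n}.
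\end{equation}
Put $F_s=\langle\phi_s\rangle$. Concentration in $\varphi$ and then in
$\varphi'$ gives
\begin{equation}\label{ov}
 \big\langle|\phi_s\cdot\phi'_{\tau}|^n\big\rangle^{1/n}\le|F_s||F_\tau|+BN^{-1/2}.
\end{equation}
For $d=1$ all the factors in \eqref{tree} are taken at the integration time, and
$n\ge2$. Since $|F_s|\le1$, it follows that
\[
 |D_WF_t|\le B\int_0^t\big(|F_s|+N^{-1/4}\big)\,ds .
\]
We have $\E F_t=0$ by invariance. Apply the Poincar\'e inequality and split
according to whether $K\le K_0$. This gives
$\|F_t\|_{L^m}\le c_m\int_0^t(\|F_s\|_{L^m}+N^{-1/4})\,ds$, so
$|F_t|\prec N^{-1/4}$. Thus the left side of \eqref{ov} is $\prec N^{-1/2}$.

By the Leibniz rule, $D^d\Phi$ is a sum of time integrals of averaged terms
\eqref{tree} with $n\ge k+d(p-2)$. The estimate \eqref{rep} also applies when
several replicas are present. We conclude that
\begin{equation}\label{der}
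 |D_W^d\Phi(J)|\prec N^{-k/4}\eps^d ,
\end{equation}
and that the terms not built from (a) alone are smaller by a factor $N^{-1/4}$.

\paragraph{Melonic equations.}
Define
\[
 C_N(t,s)=\phi_t\cdot\phi_s,\qquad R_N(t,s)=N^{-1}\Tr G(t,s),\qquad
 \mu_N(t)=pJ[\phi_t^p].
\]
For fixed $\varphi$ their $W$-gradients are at most $BN^{-1/2}$, and their means
do not depend on $\varphi$. Their fluctuations are therefore $\prec N^{-1/2}$.
Their limits solve the zero-temperature equations of \cite{CHS,CK}, which were
proved at positive temperature in \cite{BDG}. We derive them here because we need
the response in the form $R_N$.

For an orthonormal basis $Z_\nu$ of $\mathcal T$,
\[
 \sum_\nu Z_\nu[x_1,\dots,x_p]\,Z_\nu[y_1,\dots,y_p]
 =\frac1{p!}\sum_{\omega\in S_p}\prod_i x_i\cdot y_{\omega(i)} .
\]
Keeping the permutations that produce the most traces, we get, for vectors and
matrices of norm at most $B$,
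\begin{align}
 \sum_\nu Z_\nu[x_1,\dots,x_{p-1},Mf_{Z_\nu}(y)]
  &=\Tr M\,\prod_i(x_i\cdot y)+O(B),\label{E1}\\
 \sum_\nu\Tr\big(Z_\nu[x^{p-2}]\,M\,\nabla f_{Z_\nu}(y)\,M'\big)
  &=(x\cdot y)^{p-2}\Tr M\Tr M'+O(BN).\label{E2}
\end{align}
The equations of motion give
\begin{align*}
 \partial_tC_N&=pJ[\phi_t^{p-1},\phi_s]-\mu_NC_N,\\
 \partial_tR_N&=\frac{p(p-1)}N\sum_lJ[\phi_t^{p-2},e_l,G(t,s)e_l]-\mu_NR_N+O(B/N),
\end{align*}
where $e_l$ are the coordinate vectors. Integrate by parts in the explicit
factor $J$, which brings a factor $N^{-1}$, and use
\begin{align*}
 D\phi_t[Z]&=\int_0^tG(t,\tau)f_Z(\phi_\tau)\,d\tau,\\
 DG(t,s)[Z]&=\int_s^tG(t,\tau)\big\{\nabla f_Z(\phi_\tau)
   +\nabla^2f_J(\phi_\tau)[D\phi_\tau[Z]]\big\}G(\tau,s)\,d\tau .
\end{align*}
For $C_N$ and $\mu_N$, formula \eqref{E1} evaluates every term. For $R_N$, the
terms containing $D\phi$ are covered by \eqref{E1} with $x_1=e_l$. Their sum over
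$l$ is $O(BN^{3/2})$, against a prefactor $N^{-2}$. The remaining term is
evaluated by \eqref{E2}.

The means of $C_N,R_N,\mu_N$ are Lipschitz in the times, uniformly in $N$. Every
subsequential limit thus satisfies, for $s\le t$,
\begin{equation}\label{mel}
\begin{aligned}
 (\partial_t+\mu(t))R(t,s)&=p(p-1)\int_s^tC(t,\tau)^{p-2}R(t,\tau)R(\tau,s)\,d\tau,\\
 (\partial_t+\mu(t))C(t,s)&=p(p-1)\int_0^tC(t,\tau)^{p-2}R(t,\tau)C(\tau,s)\,d\tau\\
  &\quad+p\int_0^sC(t,\tau)^{p-1}R(s,\tau)\,d\tau,\\
 \mu(t)&=p^2\int_0^tC(t,\tau)^{p-1}R(t,\tau)\,d\tau,
\end{aligned}
\end{equation}
with $C$ symmetric and $C(s,s)=R(s,s)=1$. Continuous solutions are unique by
Gr\"onwall's inequality, so the whole sequence converges. As long as $C,R>0$, the
right sides are nonnegative, and both functions are at least
$\exp(-\int_s^t\mu)$. By continuity they are strictly positive at all times.

\paragraph{Feynman rules.}
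Take $k$ external legs and $d$ vertices with $p$ legs each. A pairing $\pi$ of
all these legs defines a product $\delta_\pi$ of Kronecker symbols and a tensor
network $\pi(Z)=\delta_\pi[Z^{\otimes d}]$; see \cite{KMW} for their use in
inference. Orthogonally invariant tensors of odd order vanish, and those of
order $2m$ are spanned by the $\delta_\pi$. Since
$\delta_\pi\cdot\delta_{\pi'}=N^m(1_{\pi=\pi'}+O(1/N))$, the coefficient of
$\delta_\pi$ in an invariant tensor $A$ is
\begin{equation}\label{coef}
 N^{-m}\Big(A\cdot\delta_\pi+O\big(N^{-1}\max_{\pi'}|A\cdot\delta_{\pi'}|\big)\Big).
\end{equation}
For large $N$ we can therefore define numbers $c^N_\pi$ by
\begin{equation}\label{cN}
 \frac1{d!}\,\E D^d\Phi(J)=N^{-k/2}\eps^{2d}\sum_\pi c_\pi^N\delta_\pi .
\end{equation}
By \eqref{der} they are bounded, and the terms not built from (a) alone
contribute $O(N^{-1/4})$ to them.

Each remaining term is the mean of a tensor product of $d$ propagators and
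$n=k+d(p-2)$ positions. Its contraction with $\delta_\pi$ is $O(N^{d-1})$ unless
$\pi$ traces every propagator separately. In that case it is $N^d$ times the mean
of a product of responses and overlaps. Overlaps converge to $C$ within a
replica, and to zero between replicas by \eqref{ov}. Formula \eqref{coef} now
shows that the limit of $c^N_\pi$ is obtained by replacing each $G$ with $RI$ and
applying Wick's rule, with covariance $CI/N$, to the positions.

Equivalently, let $\eta^\alpha$ be independent centered Gaussian processes with
covariance $C(t,s)I/N$, and solve
\begin{equation}\label{eff}
 x^\alpha_t=\eta^\alpha_t+p\int_0^tR(t,s)\,Z[(x^\alpha_s)^{p-1}]\,ds
\end{equation}
as a formal power series in $Z$. Its derivatives at $Z=0$ obey recursion (a).
Wick's theorem writes the part of degree $d$ of
$\E_\eta\,x_t^{\alpha_1}\otimes\dots\otimes x_t^{\alpha_k}$ as
$N^{-k/2}\eps^{2d}\sum_\pi c_\pi\,\pi(Z)$, with $c_\pi$ independent of $N$. We
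take $c_\pi$ symmetric under relabeling the vertices and their legs. Then
$c^N_\pi\to c_\pi$.

\paragraph{Restoring the signal.}
The signal-free flow is independent of $v$. Under the joint law of
$W,v,\varphi$, integrating $|v\cdot\partial_s\phi_s|$ therefore gives
$\sup_s|v\cdot\phi_s|\prec N^{-1/2}$. Put $\delta=N^{-3/8}$. Outside an event of
probability smaller than any power of $N$, we have $K\le K_0$ and
$\sup_s|v\cdot\phi_s|\le\delta$ in every replica.

Where these bounds hold, consider the flow $\phi+\Delta$ of the tensor
$J+zv^{\otimes p}$ with complex $z$. While $|\Delta|\le\delta$,
\[
 |\partial_t\Delta|\le c|\Delta|+c|z|\delta^{p-1}.
\]
Hence, for $|z|\le\rho=c'\delta^{-(p-2)}$ with $c'$ small, the flow exists, is
holomorphic in $z$, and satisfies
\begin{equation}\label{equator}
 |\Delta|\le\delta .
\end{equation}
Since $\lambda/\rho=O(N^{-(p-2)/8})$, Cauchy's estimates make the Taylor
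remainder at $z=\lambda$ smaller than any prescribed power of $N$, once the order
$L$ is large enough. On the exceptional event the true flow has norm one and its
Taylor coefficients are at most $B$. With an $L^2$ error below any prescribed
power of $N$, we thus have
\begin{equation}\label{tay}
 \Phi(Y)\approx\sum_{j<L}\frac1{j!}\,D_W^j\Phi(J)\big[(\sqrt N S)^{\otimes j}\big],
 \qquad \sqrt NS=\kappa N^{p/4}v^{\otimes p}.
\end{equation}
For every tensor $A$ independent of $v$,
\begin{equation}\label{spike}
 \E_v\big|A[(\sqrt NS)^{\otimes j}]\big|^2
 \le\kappa^{2j}N^{jp/2}\,\big|\E_v\,v^{\otimes2jp}\big|\,|A|^2\le c|A|^2,
\end{equation}
because $|\E_v\,v^{\otimes 2n}|^2=\E(v\cdot v')^{2n}\le cN^{-n}$ for independent
uniform $v,v'$.

Fix $d_0<L$. For $j\le d_0$, expand $D^j_W\Phi$ by \eqref{herm} up to degree
$d_0-j$. By \eqref{der} and \eqref{spike}, the remainders, as well as the terms
with $j>d_0$, contribute $O(N^{-k/4}\eps^{d_0+1})$ in $L^2$. The binomial formula
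assembles the retained terms into $\wick{\pi(Y)}$, defined by expanding
$\pi(J+S)$ and Wick ordering the factors $J$. We have proved the following.

\begin{theorem}\label{T1}
Fix $p\ge3$, $t\ge0$, $\kappa\ge0$, $d_0\ge0$ and the labels
$\alpha_1,\dots,\alpha_k$, and let $\lambda=\kappa N^{(p-2)/4}$. Then
\[
 \Phi(Y)=N^{-k/2}\sum_{d\le d_0}\eps^{2d}
 \sum_{\pi\text{ with }d\text{ vertices}}c^N_\pi\,\wick{\pi(Y)}+\mathcal E,
 \qquad \|\mathcal E\|_{L^2}\le cN^{-k/4}\eps^{d_0+1}.
\]
The coefficients $c_\pi^N$ are deterministic and independent of $\kappa$. They
converge to the weights $c_\pi$ defined by \eqref{mel} and \eqref{eff}.
\end{theorem}

\section{Covariance matrix of the spiked tensor model}\label{sptm}
Fix $t,\kappa>0$ and let $r$ be as in \eqref{intro}. Apply Theorem \ref{T1} with
$d_0=r+2$ to both terms of
$\Sigma_t=\langle\phi^1_t\otimes\phi^1_t\rangle-\langle\phi^1_t\otimes\phi^2_t\rangle$.
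From now on $c^N_\pi$ and $c_\pi$ denote the differences of the coefficients.
Since $N^{1/2}\eps^3\to0$,
\begin{equation}\label{sig}
 N\Sigma_t=\sum_{d\le r+2}\eps^d\sum_\pi c^N_\pi X_\pi+o_P(\eps^r),\qquad
 X_\pi=N^{-dp/4}\,\wick{\pi(W+\kappa N^{p/4}v^{\otimes p})}.
\end{equation}
Matrix errors are measured in operator norm. The subtraction removes the diagrams
in which no Wick line joins the two trees. Hence $c_\pi=0$ unless $\pi$ is
connected. For odd $p$ only even $d$ occur.

\paragraph{Networks with more than $r$ vertices.}
For these, $\eps^{d-r}\le N^{-1/2}$. To discard them it suffices to show that
$\|c_\pi^NX_\pi\|=o_P(N^{1/2})$.

Expand $X_\pi$ according to the set of vertices carrying the signal. In one such
term, let $d'$ be the number of noise vertices, $n_v$ the number of edges joining
them to signal vertices, and $n_o\le2$ the number of external legs not attached
to a signal vertex. The coefficient tensor of $\wick{W^{\otimes d'}}$ has squared
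norm $O(N^{-d'p/2}N^{(d'p-n_v+n_o)/2})$. The term therefore has mean squared norm
$O(N^{(n_o-n_v)/2})$. In particular
\begin{equation}\label{frob}
 |X_\pi|=O_P(N^{1/2}),
\end{equation}
which settles the disconnected networks, as their coefficients tend to zero. If
$\pi$ is connected and some vertex carries the signal, then $n_v\ge1$ or $n_o=0$,
and the term is $O_P(N^{1/4})$.

It remains to bound $X=N^{-dp/4}\wick{\pi(W)}$ for connected $\pi$. The quantity
$\Tr(XX^T)^2$ is a network with $2dp$ edges, four of which join consecutive
copies of $\pi$. Wick's theorem pairs vertices of different copies and sums, with
weight $1/p!$, over the bijections between their legs. Each closed loop gives a
factor $N$. A loop containing a single edge must be one of the four joining
edges, so there are at most $4+(2dp-4)/2=dp+2$ loops.

Equality requires each joining edge to form its own loop and every other loop to
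have two edges. Then the vertices carrying the two external legs of the first
copy are paired with the second and the fourth copy, respectively. But loops with
two edges force adjacent vertices of a copy to be paired with the same copy. This
contradicts connectedness. Thus $\E\Tr(XX^T)^2=O(N)$ and $\|X\|=O_P(N^{1/4})$.

\paragraph{Networks with $r$ vertices.}
For $j\equiv p\pmod 2$, let $Z_{(j)}$ be the tensor of order $j$ obtained by
tracing $(p-j)/2$ pairs of indices of $Z$. Note that
\begin{equation}\label{pt}
 |Z_{(j)}|\le N^{(p-j)/4}|Z|,\qquad\text{and put}\quad
 h_j=\binom pj(p-j-1)!! ,
\end{equation}
with $(-1)!!=1$. Apart from multiples of the identity, the only network for even
$p$ is $Z_{(2)}$. For odd $p$ the networks are $U_j$, two copies of $Z_{(j)}$
contracted over $j-1$ indices, and $V_j=Z_{(j+2)}[Z_{(j)}]$. All of them are
connected except $U_1=Z_{(1)}Z_{(1)}^T$.

For $U_1$ we need more than $c^N_\pi\to0$. If $e$ is a unit vector, the tensor
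$E_e=\Sym(e\otimes I^{\otimes(p-1)/2})$ has injective norm at most one. Hence
$e\cdot D^2\Sigma_t(J)[E_e,E_{e'}]\,e'$ is a sum of covariances of $B$-Lipschitz
functions of $\varphi$, and is $O(B/N)$. Summing over coordinate vectors $e,e'$
shows that $\E D^2\Sigma_t(J)\cdot\delta_\pi=O(N)$ for a pairing of type $U_1$.
By \eqref{cN}, the contraction with any pairing is $O(N^2)$. Formula \eqref{coef}
then gives $c^N_\pi=O(1/N)$, and $U_1$ is negligible by \eqref{frob}.

We now compute the weights of the connected networks $M$ from \eqref{eff}. Its
first two corrections are
\begin{align*}
 x_t'&=p\int_0^tR(t,s)Z[\eta_s^{p-1}]\,ds,&
 x_t''&=p(p-1)\int_0^tR(t,s)Z[\eta_s^{p-2},x'_s]\,ds .
\end{align*}
For $\xi=\sqrt N\eta_s$ we have $Z[\xi^p]=\sum_jh_jZ_{(j)}\cdot{\rm He}_j(\xi)$,
where ${\rm He}_j(\xi)$ is $\xi^{\otimes j}$ with its self-contractions removed.
Differentiating in $\xi$ gives the corresponding expansions of $x'$ and $x''$. We
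write the total weight of $M$ as $w_Mg_M$.

For even $p$, the term $\E_\eta\,x'_t\eta_t^T$ and its transpose give
\begin{equation}\label{even}
 w_M=2h_2=p\,(p-1)!!,\qquad g_M=2\int_0^tR(t,s)C(t,s)\,ds .
\end{equation}
For odd $p$ there are three contributions. The covariance of $x'_t$ gives $U_j$
with the factor $j^2h_j^2(j-1)!$. In $\E_\eta\,x''_t\eta_t^T$, contracting
$\eta_t$ with the inner vertex gives $U_j$ with the factor $j^2h_j^2(j-1)!(j-1)$.
Contracting it with the outer vertex gives $V_j$ with the factor
$j\,(j+2)!\,h_jh_{j+2}$. The last two are doubled by the transpose. Therefore
\begin{equation}\label{odd}
\begin{aligned}
 w_{U_j}&=j\cdot j!\,h_j^2\qquad(j=3,5,\dots,p),\\
 g_{U_j}&=\int_0^t\!\!\int_0^tR(t,s)R(t,\tau)C(s,\tau)^{j-1}\,d\tau\,ds\\
  &\quad+2(j-1)\int_0^t\!\!\int_0^sR(t,s)R(s,\tau)C(t,\tau)C(s,\tau)^{j-2}\,d\tau\,ds,\\
 w_{V_j}&=(j+2)!\,h_jh_{j+2}\qquad(j=1,3,\dots,p-2),\\
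 g_{V_j}&=2j\int_0^t\!\!\int_0^sR(t,s)R(s,\tau)C(t,s)C(s,\tau)^{j-1}\,d\tau\,ds .
\end{aligned}
\end{equation}
All $g_M$ are strictly positive, because $C$ and $R$ are.

Put $X_M^0=N^{-rp/4}\wick{M(W)}$. Then $X_M-X^0_M-\kappa^rvv^T$ vanishes for even
$p$. For odd $p$ it consists of terms linear in one tensor $W_{(j)}$. If $j\ge3$,
the matrix elements of such a term between unit vectors are Gaussian with
variance $O(N^{-3/2})$ by \eqref{pt}. A net bound then gives norm
$O_P(N^{-1/4})$. If $j=1$, the term is
$\kappa N^{-p/4}(v\cdot W_{(1)})vv^T=O_P(N^{-1/4})$. Altogether, for a random
scalar $\zeta$,
\begin{equation}\label{main}
 N\Sigma_t=\zeta I+\eps^r\Big(\sum_Mw_M\big(g_M+o(1)\big)
 \big(X^0_M+\kappa^rvv^T\big)+o_P(1)\Big).
\end{equation}

\paragraph{The largest eigenvalue.}
In this step the $g_M$ may be any real numbers, not all zero. Set
\[
 X=\sum_Mw_Mg_MX_M^0,\qquad \sigma^2=\sum_Mw_Mg_M^2,\qquad
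 \Lambda(\theta)=\begin{cases}2,&\theta\le1,\\ \theta+1/\theta,&\theta>1.\end{cases}
\]
We show that for every $\theta\ge0$, in probability,
\begin{equation}\label{bbp}
 \lambda_{\max}(X+\sigma\theta\,vv^T)\longrightarrow\sigma\Lambda(\theta).
\end{equation}
For $X/\sigma$ a GOE matrix with off-diagonal variance $1/N$, this is the known
transition of Baik--Ben Arous--P\'ech\'e type \cite{BBP,BGN}. We reduce to it by
the interpolation method of \cite{Ch,NPV}.

Let $u,u'$ be unit vectors and $q=u\cdot u'$. In a Wick contraction of $M$ with
$M'$, every loop contains an internal edge of each network. There are thus at
most $rp/2-1$ loops, with equality exactly for the isomorphisms $M\to M'$.
Permuting the external legs, the edges between the vertices, and the traced pairs
and their ends gives $2(p!)^r/w_M$ automorphisms. Consequently
\begin{equation}\label{cov}
 \E\,(u\cdot X^0_Mu)(u'\cdot X^0_{M'}u')=\frac{2q^2}{Nw_M}\,1_{M=M'}+O(N^{-2}).
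\end{equation}

Suppose first that $p$ is odd. The network $V_1$ needs separate care, because it
contracts the noise with a single vector (compare \cite{MT}). Let $P$ be the
orthogonal projection of $\mathcal T$ onto the $N$-dimensional span of the
tensors $E_e$. Then $W_{(1)}$ is a function of $PW$. Condition on $PW$ and $v$,
and put $e=W_{(1)}/|W_{(1)}|$ and $\bar W=(1-P)W$. With probability tending to
one,
\[
 |PW|\le2\sqrt N,\qquad |v\cdot e|\le N^{-1/4},\qquad
 |W_{(1)}|^2=h_1^{-1}N^{(p+1)/2}\big(1+O(N^{-1/2}\log N)\big),
\]
and we assume these bounds.

The contribution of $V_1$ to $u\cdot Xu$ is $W\cdot L_u$ minus its unconditional
mean, where
\[
 L_u=w_{V_1}g_{V_1}N^{-p/2}\,
 \Sym\big(u\otimes u\otimes W_{(1)}\otimes I^{\otimes(p-3)/2}\big).
\]
Contracting with the tensors $E_{e'}$, whose squared norms are of order
$N^{(p-1)/2}$, gives $|PL_u|\le cN^{-(p+5)/4}|W_{(1)}|=O(1/N)$. Uniformly in $u$,
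the contribution is therefore $\ell_u\cdot\bar W+O(N^{-1/2})$, with
$\ell_u=(1-P)L_u$. The leading terms of $L_u\cdot L_{u'}$ pair the factors $I$
with each other. With $\sigma_1^2=w_{V_1}g_{V_1}^2\le\sigma^2$, they give
\[
 \ell_u\cdot\ell_{u'}=\frac{\sigma_1^2}N\big(2q^2+4q\,(u\cdot e)(u'\cdot e)\big)
 +O(N^{-3/2}\log N).
\]
The other networks contribute $W\cdot A_uW-\Tr A_u$, for a symmetric operator
$A_u$ on $\mathcal T$. By \eqref{pt} and \eqref{cov},
\[
 \|A_u\|\le cN^{-3/2},\qquad
 2\Tr A_uA_{u'}=\frac{2(\sigma^2-\sigma_1^2)q^2}{N}+O(N^{-2}).
\]
Since $P$ has rank $N$, the same relations hold for $\bar A_u=(1-P)A_u(1-P)$.

Take a $1/N$-net of the sphere with at most $(3N)^N$ points. By \eqref{frob},
restricting $u$ to the net changes the top eigenvalue by $o_P(1)$. The cross term
$PW\cdot A_u\bar W$ is Gaussian with variance $O(N^{-2})$, while
$PW\cdot A_uPW$ and $\Tr PA_u$ are $O(N^{-1/2})$. Uniformly on the net,
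$u\cdot Xu$ therefore equals, up to $o_P(1)$,
\[
 y_u=\bar W\cdot\bar A_u\bar W-\Tr\bar A_u+\ell_u\cdot\bar W .
\]
Gaussian integration by parts gives, for smooth $\psi$ with bounded derivatives,
\[
 \E\,y_u\psi(y)=\sum_{u'}\E\,\Gamma_{uu'}\partial_{u'}\psi(y),\qquad
 \Gamma_{uu'}=(\bar A_u\bar W+\ell_u)\cdot(2\bar A_{u'}\bar W+\ell_{u'}).
\]
The part of $\Gamma_{uu'}$ quadratic in $\bar W$ has a kernel with Euclidean norm
$O(N^{-2})$ and operator norm $O(N^{-3})$. The linear part has variance
$O(N^{-4})$. The Hanson--Wright inequality and a union bound give
\begin{equation}\label{gam}
\begin{gathered}
 \E\max_{u,u'}|\Gamma_{uu'}-\tilde\Gamma_{uu'}|=O(N^{-3/2}\log N),\\
 \tilde\Gamma_{uu'}=\frac{2\sigma^2q^2+4\sigma_1^2q\,(u\cdot e)(u'\cdot e)}N .
\end{gathered}
\end{equation}
Here $\tilde\Gamma$ is the covariance of $\tilde y_u=u\cdot\tilde Xu$, where
\[
 \tilde X=\sigma\,{\rm GOE}+\sigma_1(e\gamma^T+\gamma e^T)
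\]
and $\gamma\sim\mathcal N(0,I/N)$ is independent. For even $p$, the process
$y_u=u\cdot Xu$ is already Gaussian. Then \eqref{gam} follows from \eqref{cov},
with $\Gamma$ its covariance and $\sigma_1=0$.

Let $\beta=N\log^2N$, let $\chi$ be smooth and compactly supported, and take
\[
 \psi(y)=\chi\Big(\beta^{-1}\log\sum_u e^{\beta(y_u+\sigma\theta(u\cdot v)^2)}\Big).
\]
The argument of $\chi$ is within $o(1)$ of the maximum over the net, and
$\sum_{u,u'}|\partial_u\partial_{u'}\psi|\le c\beta$. Differentiate
$\E\psi(\sqrt s\,y+\sqrt{1-s}\,\tilde y)$ in $s$ and integrate by parts. By
\eqref{gam},
\[
 |\E\psi(y)-\E\psi(\tilde y)|\le c\beta N^{-3/2}\log N\longrightarrow0 .
\]
It thus suffices to prove \eqref{bbp} for $\tilde X$, and this is known if
$\sigma_1=0$.

Otherwise, replace $v$ by its normalized projection on $e^\perp$, at a cost
$o(1)$, and split $\mathbb R^N=\mathbb Re\oplus e^\perp$. The corner entry of
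$\tilde X+\sigma\theta vv^T$ is $o_P(1)$. The block $H$ on $e^\perp$ is a spiked
GOE matrix. The remaining column $\gamma'$ is independent of $H$ and Gaussian,
with covariance $(\sigma^2+\sigma_1^2)I/N$. For $z>\sigma\Lambda(\theta)$,
\[
 \gamma'\cdot(z-H)^{-1}\gamma'\longrightarrow
 (\sigma^2+\sigma_1^2)\,\frac{2}{z+\sqrt{z^2-4\sigma^2}}<2\sigma<z .
\]
The Schur complement is positive, so $z$ exceeds all the eigenvalues with
probability tending to one. Interlacing gives the matching lower bound, and
\eqref{bbp} follows.

\paragraph{The transition.}
Applying \eqref{bbp} to each network with both signs gives $\|X_M^0\|=O_P(1)$, so
the terms $o(1)$ in \eqref{main} can be dropped. By \eqref{cov},
$N^{-1}\Tr X^0_M=o_P(1)$. Theorem \ref{T1} with $k=1$ and $d_0=0$ gives
$\Tr\Sigma_t=1-|\langle\phi_t\rangle|^2=1-o_P(\eps^2)$. Taking the trace of
\eqref{main}, we find $\zeta=1+o_P(\eps^r)$. Hence
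\begin{equation}\label{final}
 \eps^{-r}(N\Sigma_t-I)=X+\sigma\theta\,vv^T+o_P(1),\qquad
 \theta=\frac{\kappa^r}{\sigma}\sum_Mw_Mg_M .
\end{equation}
Adding $\sigma s\,vv^T$ to the left side changes its top eigenvalue by at least
$\sigma s(\hat v\cdot v)^2$. Use \eqref{bbp} at $\theta$ and $\theta+s$, and then
let $s\to0$ from both sides. Since $\Lambda$ is differentiable,
$(\hat v\cdot v)^2\to\Lambda'(\theta)$. This proves our main result.

\begin{theorem}\label{T2}
Fix $p\ge3$ and $t,\kappa>0$, and let $\lambda=\kappa N^{(p-2)/4}$. Put $r=1$ for
even $p$ and $r=2$ for odd $p$. With $w_M,g_M$ given by \eqref{even} or
\eqref{odd}, respectively, define
\[
 \sigma=\Big(\sum_Mw_Mg_M^2\Big)^{1/2},\qquad
 \kappa_c(t)=\Big(\frac{\sigma}{\sum_Mw_Mg_M}\Big)^{1/r},\qquad
 \theta=\Big(\frac{\kappa}{\kappa_c(t)}\Big)^r .
\]
Then, in probability as $N\to\infty$,
\[
 N^{r(p-2)/4}\big(N\lambda_{\max}(\Sigma_t)-1\big)\longrightarrow\sigma\Lambda(\theta),
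 \qquad (\hat v\cdot v)^2\longrightarrow(1-\theta^{-2})_+ .
\]
\end{theorem}

For even $p$ there is one network, so $g_M$ cancels and
$\kappa_c=(p\,(p-1)!!)^{-1/2}$. For odd $p$ and every $t>0$,
\begin{equation}\label{bounds}
 \Big(\sum_Mw_M\Big)^{-1/4}\le\kappa_c(t)<(p\cdot p!)^{-1/4}.
\end{equation}
The first inequality is Cauchy--Schwarz. For the second, put $l=(p-j)/2$ and note
that $w_{U_p}=p\cdot p!$ and
\[
 \frac{w_{U_j}}{w_{U_p}}=\binom{p-1}{j-1}\binom{2l}l4^{-l},\qquad
 \frac{w_{V_j}}{w_{U_p}}=\binom{p-1}{j}\binom{2l}l4^{-l}.
\]
For $l\ge1$ the first binomial is at least $p-1\ge2l$, and
$\binom{2l}l4^{-l}\ge1/(2l)$. So $w_M\ge w_{U_p}$ for all $M$. As there are at
least two networks and all $g_M>0$,
\[
 \Big(\sum_Mw_Mg_M\Big)^2>\sum_Mw_M^2g_M^2\ge w_{U_p}\sigma^2 .
\]
The matrix $U_p(Y)$ is the Gram matrix of the $N\times N^{p-1}$ unfolding. Our
argument applied to $U_p$ alone shows that its threshold is the right side of
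\eqref{bounds}. After rescaling the noise, this is the value predicted in
\cite{SMG}.

For $p=3$ both weights equal $18$, and the functions of the introduction are
$a=g_{U_3}$ and $b=g_{V_1}$. Equations \eqref{mel} give, up to $O(t^4)$,
\[
 R(t,s)=1-\tfrac92(t^2-s^2)+3(t-s)^2,\qquad C(t,s)=1-\tfrac32(t-s)^2 .
\]
Hence $a=3t^2-12t^4+O(t^6)$, $b=t^2-3t^4+O(t^6)$, and
\begin{equation}
 \kappa_c(t)^4=\frac5{144}-\frac{t^2}{96}+O(t^4).
\end{equation}
The threshold starts at about $0.432$, against $0.485$ for unfolding, and at
short times it lies below its initial value. By \eqref{bounds} it never falls
below $36^{-1/4}\approx0.408$.

Neither one trajectory nor the mean has a nonzero limiting overlap at this scale.
By \eqref{equator}, $|v\cdot\phi_t|\le2N^{-3/8}$ with probability tending to one.
The mean vanishes for even $p$. For odd $p$, Theorem \ref{T1} with $k=d_0=1$ gives
\[
 \langle\phi_t\rangle=N^{-(p-1)/2}h_1\Big(\int_0^tR(t,s)\,ds+o(1)\Big)Y_{(1)}
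 +O_P(N^{-1/4}\eps^2).
\]
Its direction is asymptotically that of $Y_{(1)}=J_{(1)}+\lambda v$, in which
$|J_{(1)}|$ is of order $N^{(p-1)/4}\gg\lambda$.

Finally, polynomially many trajectories are enough. Let $\hat\Sigma_t$ be the
sample covariance matrix of $n$ independent runs. The vectors
$\phi_t-\langle\phi_t\rangle$ have norm at most $2$, and
$\|\Sigma_t\|=O_P(1/N)$. The matrix Bernstein inequality \cite{Tr} therefore gives
\[
 N\|\hat\Sigma_t-\Sigma_t\|=O_P\Big(\sqrt{\frac{N\log N}n}+\frac{N\log N}n\Big).
\]
Thus \eqref{final} and Theorem \ref{T2} hold for $\hat\Sigma_t$ whenever
$n\gg N^{1+r(p-2)/2}\log N$. For $p=3$ and $p=4$ this condition is
$n\gg N^2\log N$.

\section{Concluding remarks}
At signal strength of order $N^{(p-2)/4}$, the signal does not enter the melonic
equations. Their solution nevertheless fixes the weights of the leading
corrections at fixed disorder, and through these the point at which the cloud of
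trajectories acquires a principal axis along the signal.

If one formally inserts into \eqref{odd} the equilibrium relation
$R(t,s)=\beta\,\partial_sC(t,s)$, together with complete loss of memory of the
initial condition, every $g_M$ becomes $\beta^2$. This is the equality case of
the lower bound in \eqref{bounds}. It suggests that, for odd $p$, the distance of
$\kappa_c(t)$ from that bound measures how far the flow is from equilibrium.

Our proofs require a time that is fixed as $N\to\infty$, Gaussian noise, and
isotropic initial conditions. We have not treated times growing with $N$, or the
non-uniform variance profiles that \cite{Saz} uses to encode prior information.
Such a profile would itself make $\Sigma_t$ anisotropic, and this effect would
have to be separated from that of the signal.

\end{document}
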